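# A Short Proof of the Skimmed-Sketch Error Bound Using Collision Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skimmed-sketch algorithm of Ganguly, Garofalakis, and Rastogi estimates the join size of two streams, each with at most $n$ elements from a domain of size $m$. It uses $O(\log(m/\delta))$ hash tables of $s_1$ buckets each, and its main theorem bounds the additive error by $O((n^2/s_1)\sqrt{\log n})$ with probability $1-\delta$. We give a short, self-contained proof of this theorem for the unmodified algorithm. For streams fixed independently of the hash functions, and any threshold parameter $T'\ge 16n/s_1$, we obtain error at most $80n^2/s_1$, so the factor $\sqrt{\log n}$ disappears. The proof rests on one lemma, which is the Count-Min collision estimate stated uniformly over all vectors dominated by a fixed pair. It computes no variances and uses no property of the random signs. A short supplement, which does use the signs, covers every $T'\ge n/s_1$ with larger constants.

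## 1 Introduction

The size of the equi-join of two data streams is the inner product $J=f\cdot g$ of their frequency vectors. A streaming algorithm must estimate $J$ from small summaries, built in one pass and maintained under insertions and deletions.

The *skimmed-sketch* algorithm of Ganguly, Garofalakis, and Rastogi [1] finds the large frequencies in a hash sketch of each stream and subtracts them from the sketch. It then adds up estimates of four subjoins. The main result of [1], Theorem 5, states that this achieves relative error $\epsilon$ in space $O(n^2/(\epsilon J))$, up to logarithmic factors. This matches, up to such factors, the $\Omega(n^2/J)$ lower bound of Alon et al. [3] for constant $\epsilon$.

**Previous Work.** The analysis in [1] has several layers. It imports a frequency-estimation guarantee for COUNTSKETCH [4] and derives bounds on the residual frequencies. It then controls the self-join sizes inside the buckets, and treats the sparse–dense and sparse–sparse subjoins in separate lemmas. The detailed proofs are deferred to a memorandum [2]. We have not seen that memorandum, so our comparison is with the outline in [1]. We know of no other proof for this estimator.

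Short proofs are known for *other* estimators. Cormode and Muthukrishnan [5] obtain error $O(\|f\|_1\|g\|_1/s_1)$ for the Count-Min sketch by applying Markov's inequality to the weight of colliding pairs. Larsen, Pagh, and Tětek [6, Lemma 3 and Theorem 4] make the corresponding computation for COUNTSKETCH without skimming. Nelson, Nguyễn, and Woodruff [7, Theorem 1] show that frequency estimation and inner-product estimation reduce to each other. Further join-size algorithms appear in [8].

The results of [5, 6] are the closest to ours, and they already give the space bound if one may change the algorithm. They do not apply as stated to skimmed sketches, because they concern vectors fixed before the hash functions are drawn. The skimmed vectors are computed *from* those hash functions.

**Our Contributions.** We show that the elementary argument of [5, 6] suffices for the skimmed-sketch algorithm itself.

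• ONE LEMMA FOR ALL ESTIMATES. Collision weight is monotone in the absolute values of the frequencies. A single event therefore controls all vectors dominated by a fixed pair, even vectors that depend on the hash functions. This one lemma handles the frequency estimates and all three approximate subjoins, replacing Theorem 3 and Lemmas 1 and 2 of [1] in the proof. The only probabilistic tools are Markov's inequality and the union bound.

• A STRONGER STATEMENT. For $T'\ge16n/s_1$ and $\lceil\log_2((2m+1)/\delta)\rceil$ tables, the error is at most $80n^2/s_1$ with probability $1-\delta$. This removes $\sqrt{\log n}$ from both the error bound and the space bound of [1].

Several ingredients are not ours. The collision estimate comes from [5, 6], and the median argument is standard. Viewing a frequency query as an inner product with a unit vector appears in [7]. The fact that skimming does not increase any frequency in absolute value is Theorem 4(2) of [1], which we reprove. Our contribution is to observe that this fact and the uniform collision estimate together make up the entire proof.

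## 2 Streams and Skimmed Sketches

### 2.1 The Stream Model

Let $\mathcal D=\{1,\dots,m\}$. After all insertions and deletions, the two streams have nonnegative integer frequency vectors $f$ and $g$, with $\|f\|_1,\|g\|_1\le n$. We take $m,n\ge2$. As in [1], the streams are fixed independently of the algorithm's random choices. We write $e_u$ for the $u$-th unit vector. Absolute values of vectors, and inequalities between vectors, are meant coordinatewise.

A hash sketch [4] has $s_2$ independent tables of $s_1$ buckets. Table $p$ has a hash function $h_p:\mathcal D\to\{1,\dots,s_1\}$ and signs $\xi^p_u\in\{-1,+1\}$, shared by both streams. The sketch of $x\in\mathbb R^m$ is the array

$$H_x[p,q]=\sum_{u:\,h_p(u)=q}\xi^p_u\,x_u .$$

In [1], each $h_p$ is pairwise independent and the signs are four-wise independent. Our main proof needs only that $h_1,\dots,h_{s_2}$ are independent and that

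$$P[h_p(u)=h_p(v)]\le 1/s_1\qquad\text{for }u\ne v. \tag{1}$$

The median of an even number of values may be either middle value or their mean. In every case, an interval that contains more than half of the values contains the median.

### 2.2 The Estimator

The procedure ESTSKIMJOINSIZE [1, Figures 3 and 4] has a threshold parameter $T'$, specified there as $\Theta(n/s_1)$. It works as follows.

1. For each $u$, compute $\mathrm{Est}_f(u)=\operatorname{median}_p\ \xi^p_uH_f[p,h_p(u)]$. If $\mathrm{Est}_f(u)\ge2T'$, *extract* $u$ by setting $\hat f_u=\mathrm{Est}_f(u)$. Otherwise set $\hat f_u=0$. Define $\hat g$ in the same way.
2. Subtract the extracted frequencies from the sketches. By linearity, this yields the sketches of $f'=f-\hat f$ and $g'=g-\hat g$.
3. Return $\hat J=\hat f\cdot\hat g+\hat J_{ds}+\hat J_{sd}+\hat J_{ss}$, where

$$\begin{aligned}
\hat J_{ds}&=\operatorname{median}_p\sum_u\hat f_u\,\xi^p_u\,H_{g'}[p,h_p(u)],\\
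\hat J_{sd}&=\operatorname{median}_p\sum_u\hat g_u\,\xi^p_u\,H_{f'}[p,h_p(u)],\\
\hat J_{ss}&=\operatorname{median}_p\sum_qH_{f'}[p,q]\,H_{g'}[p,q].
\end{aligned}$$

All of these medians are instances of one operation. Define

$$\langle x,y\rangle_p=\sum_qH_x[p,q]\,H_y[p,q],\qquad M(x,y)=\operatorname{median}_p\langle x,y\rangle_p .$$

Grouping values by bucket gives $\sum_ux_u\xi^p_uH_y[p,h_p(u)]=\langle x,y\rangle_p$. Hence $\mathrm{Est}_f(u)=M(f,e_u)$, and

$$\hat J=\hat f\cdot\hat g+M(\hat f,g')+M(f',\hat g)+M(f',g'). \tag{2}$$

## 3 Intuition Underlying the Proof

It is tempting to condition on $\hat f$ and $\hat g$, and then apply a known fixed-vector bound to each median in (2). This is invalid, because the conditioning changes the distribution of the hash functions.

*Example 1.* Let $m=2$ and $f=g=(n,0)$. Let $s_2$ be odd, and suppose $0<2T'\le n$. With positive probability, the values 1 and 2 share both a bucket and a sign in a majority of the tables. Exactly in this case, $\hat f=\hat g=(n,n)$ and $f'=g'=(0,-n)$. Given these vectors, $M(\hat f,g')=-2n^2$ with certainty, although $\hat f\cdot g'=-n^2$. The conditional error is thus $n^2$, however large $s_1$ is.

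In this case $\hat J=-n^2$, and in all other cases $\hat J=n^2=J$. So $\hat J$ need not be unbiased, contrary to a remark in [1]. Unbiasedness is not part of the main theorem, and we do not use it. □

We avoid conditioning altogether. The error of a table is a signed sum over colliding pairs. Once we take absolute values, the resulting bound can only decrease when coordinates shrink in magnitude. So it is enough to bound the collisions of the *original* vectors $f$ and $g$, and to check that skimming produces vectors dominated by $2f$ and $2g$. We never need to show that the residual frequencies are small, or that every large frequency is found.

## 4 Error Analysis Using Collision Weights

### 4.1 A Uniform Collision Bound

**Lemma 1.** Fix nonnegative vectors $a,b\in\mathbb R^m$. With probability at least $1-2^{-s_2}$, the following holds simultaneously for all $\alpha,\beta\ge0$ and all $x,y$ with $|x|\le\alpha a$ and $|y|\le\beta b$:

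$$|M(x,y)-x\cdot y|\le16\,\alpha\beta\,\|a\|_1\|b\|_1/s_1 .$$

*Proof.* Let $\mu=\|a\|_1\|b\|_1/s_1$. Define the *collision weight* of table $p$ as the following sum over ordered pairs:

$$C_p=\sum_{u\ne v:\ h_p(u)=h_p(v)}a_ub_v .$$

By (1), $E[C_p]\le\mu$. Call table $p$ *bad* if $C_p>16\mu$. By Markov's inequality, each table is bad with probability at most $1/16$, and the tables are independent. A union bound over sets of tables shows that at least half of them are bad with probability at most $2^{s_2}16^{-s_2/2}=2^{-s_2}$.

Suppose that fewer than half are bad. This event does not involve $x$ or $y$. In every table that is not bad,

$$|\langle x,y\rangle_p-x\cdot y|=\Big|\sum_{u\ne v:\ h_p(u)=h_p(v)}\xi^p_u\xi^p_v\,x_uy_v\Big|\le\alpha\beta\,C_p\le16\alpha\beta\mu .$$

The median therefore satisfies the same bound. □

### 4.2 The Main Theorem

The following theorem implies Theorem 5 of [1], whose error and space bounds are each larger by a factor of order $\sqrt{\log n}$.

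**Theorem 1.** Let $0<\delta<1$, $s_2\ge\log_2((2m+1)/\delta)$, and $T'\ge16n/s_1$. Then the estimate computed by ESTSKIMJOINSIZE satisfies

$$P\big[\,|\hat J-f\cdot g|\le80n^2/s_1\,\big]\ge1-\delta .$$

Consequently, for $0<\epsilon\le1$ and $f\cdot g>0$, the algorithm achieves relative error at most $\epsilon$ with probability at least $1-\delta$, using

$$O\!\left(\frac{n^2\log(m/\delta)}{\epsilon\,(f\cdot g)}\,(\log m+\log n)\right)$$

bits of memory and $O(\log(m/\delta))$ counter updates per stream element.

*Proof.* Apply Lemma 1 to the $2m+1$ fixed pairs $(f,g)$, $(f,e_u)$, and $(g,e_u)$, for $u\in\mathcal D$. With probability at least $1-(2m+1)2^{-s_2}\ge1-\delta$, all the conclusions hold. Assume that they do.

*Domination.* The pair $(f,e_u)$ gives $|\mathrm{Est}_f(u)-f_u|\le16n/s_1\le T'$. If $u$ is extracted, then $\hat f_u\ge2T'$, so $|f'_u|\le T'\le f_u$. If $u$ is not extracted, then $f'_u=f_u$. Thus $|f'|\le f$, and so $|\hat f|=|f-f'|\le2f$. Likewise, $|g'|\le g$ and $|\hat g|\le2g$.

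*Error.* Subtract the identity $f\cdot g=\hat f\cdot\hat g+\hat f\cdot g'+f'\cdot\hat g+f'\cdot g'$ from (2). Use the conclusion for the pair $(f,g)$ with $(\alpha,\beta)=(2,1)$, $(1,2)$, and $(1,1)$:

$$\begin{aligned}
|\hat J-f\cdot g|&\le|M(\hat f,g')-\hat f\cdot g'|+|M(f',\hat g)-f'\cdot\hat g|+|M(f',g')-f'\cdot g'|\\
&\le(2+2+1)\cdot16n^2/s_1=80n^2/s_1 .
\end{aligned}$$

*Resources.* Take $s_1=\lceil80n^2/(\epsilon\,(f\cdot g))\rceil$ and $s_2=\lceil\log_2((2m+1)/\delta)\rceil$. Each stream element changes $s_2$ counters. Each counter ends in $[-n,n]$, so it can be maintained modulo $2n+1$. The standard hash and sign families need $O(\log m+\log s_1)$ seed bits per table.

The vectors $\hat f$ and $\hat g$ need not be stored, since any entry can be recomputed from a copy of the unskimmed sketches. Their entries are at most $n$, so all numbers computed at query time have magnitude $O(m^2n^2)$. The total memory is therefore $O(s_1s_2(\log m+\log n))$ bits. □

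As in [1], choosing $s_1$ for a prescribed relative error requires a lower bound on $f\cdot g$, which then replaces $f\cdot g$ in the space bound. The additive guarantee requires no such knowledge.

### 4.3 Pruned Search and Smaller Thresholds

The proof is complete at this point. We add two observations showing that it does not depend on implementation choices left open in [1].

First, [1] suggests speeding up extraction with a dyadic search that tests only some values of $u$. An untested value has $\hat f_u=0$ and $f'_u=f_u$, so the domination step is unaffected. The error bound therefore holds for *any* rule that selects the values to test, even a rule that depends on the sketches. The auxiliary sketches used by such a search add their own cost.

Second, [1] does not specify the constant in $T'=\Theta(n/s_1)$. Its Theorem 3 takes $T'$ large enough to bound the frequency-estimation error, and that is the only property of $T'$ used above. With the random signs of [1], one can also take the constant to be 1.

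**Theorem 2.** Suppose, in addition to (1), that the signs in each table are uniform, pairwise independent, and independent of $h_p$, and that the tables are mutually independent. If $0<\delta<1$, $s_2\ge18\ln((2m+1)/\delta)$, and $T'\ge n/s_1$, then

$$P\big[\,|\hat J-f\cdot g|\le528n^2/s_1\,\big]\ge1-\delta .$$

*Proof.* Fix $u$, and let

$$N_p=\langle f,e_u\rangle_p-f_u=\sum_{v\ne u:\ h_p(v)=h_p(u)}\xi^p_u\xi^p_vf_v .$$

Then $E[N_p]=0$ and $E|N_p|\le n/s_1\le T'$. Hence $E[\max(N_p,0)]\le T'/2$, and Markov's inequality gives $P[N_p>3T'/2]\le1/3$.

Hoeffding's inequality [9] states that, among $k$ independent events of probability at most $\pi$ each, at least $(\pi+t)k$ occur with probability at most $e^{-2t^2k}$. With $\pi=1/3$ and $t=1/6$, it gives $\mathrm{Est}_f(u)\le f_u+3T'/2$ except with probability $e^{-s_2/18}$.

With probability at least $1-2me^{-s_2/18}-2^{-s_2}\ge1-\delta$, this holds for every $u$ in both streams, and the conclusion of Lemma 1 holds for $(f,g)$. An extracted value then satisfies $\hat f_u\le f_u+\frac34\hat f_u$. Therefore $0\le\hat f\le4f$ and $|f'|\le3f$, and likewise for $g$. The error step of Theorem 1 now gives $(12+12+9)\cdot16n^2/s_1=528n^2/s_1$. □

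## 5 Conclusions

The main theorem on skimmed sketches follows from two facts. The collision weight of the original streams is small in most tables, and the vectors produced by skimming are dominated by constant multiples of the original ones. This argument accounts for the dependence between the skimmed vectors and the hash functions, and it removes the factor $\sqrt{\log n}$. It concerns the worst-case error of the total estimate. We do not reprove the finer bound that [1] states for the sparse–sparse subjoin alone, since the main theorem does not need it.
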